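# Safe Learning of Command Governors for Contracting Systems of Any Order: A Smoothness Threshold for Polynomial Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how often a command governor must needlessly override its user while it learns an unmodeled nonlinear plant without violating a constraint. The plant has a scalar command and an unknown order, and it starts at an equilibrium with constraint margin $\varepsilon$. It contracts at a known rate $\rho$, and its $j$-th derivatives have known bounds $M_j$. Only the constrained output is measured, to within $\varepsilon^2$. A *false alarm* is a step at which a better command was admissible with margin $\varepsilon$ and was not separated from the previous command by less safe ones. We construct a safe governor whose total number of false alarms is bounded independently of the order, the horizon and the desired commands. With only a first-derivative bound, the optimal number is $\exp\big((1+o(1))\ln^2(1/\varepsilon)/(2\ln(1/\rho))\big)$. The number is polynomial in $1/\varepsilon$ when $\ln M_j/j^2\to0$, which covers analytic and Gevrey plants, and superpolynomial when $\ln M_j/j^2\to\infty$. The main tool is a basis of polynomial size that approximates the input-output maps of all these plants whenever $\ln M_j=O(j^2)$. The lower bounds hold even when the state is measured exactly.

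## 1 Introduction

A vehicle or a robot that already has a well-tuned controller can be protected against constraint violations by a command governor (CG), which edits the commands sent to that controller [2,3]. The CG should intervene only when it must. With a model, it tests each command against a maximal invariant set. Without a model, it has to reject some harmless commands because it cannot yet tell them from dangerous ones. For the user, these rejections are the cost of the missing model.

Governors can be built from input-output records [4,5]. For nonlinear plants, Kashani and Danielson [1] learn provably invariant sets from constant-command trajectories. Their motivation includes plants with a human operator, turbulence or a very large state. However, their guarantee needs state samples that are dense in the constraint set, and their sets are not shown to approach the maximal ones. Dense sampling is exponentially expensive in the order of the plant [6], and related reachability problems have exponential lower bounds [7,8]. Such samples also cannot be gathered safely in general.

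Safe learning on the running plant has been studied as well. The closest work is the learning reference governor of Liu et al. [9], which uses the measured state and a Hölder bound to enlarge its command steps. Safe exploration in machine learning has finite-time guarantees in terms of a kernel's information gain [10,11] or the number of states [12]. In system identification, Boyd and Chua [13] showed that fading-memory systems admit polynomial approximations, Hutter et al. [14] computed the metric entropy of Lipschitz fading-memory classes, and Musavi et al. [15] treated analytic plants with known features. To our knowledge, no earlier result bounds the cost of safely learning a governor uniformly over nonlinear plants of all orders.

This paper gives such bounds for contracting plants and locates the smoothness at which they become polynomial. Let $F(\varepsilon)$ be the least worst-case number of false alarms of a safe governor, as defined in Section 2. Write $\ell=\ln(1/\varepsilon)$ and $\lambda=\ln(1/\rho)$. Theorems 2 and 3 give the following.

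| Known derivative bounds | False alarms as $\varepsilon\to0$ |
|---|---|
| First derivative only | $\ln F=(1+o(1))\,\ell^2/(2\lambda)$ |
| Any fixed number of derivatives | $\ln F=\Theta(\ell^2)$ |
| $\ln M_j/j^2\to\infty$ | superpolynomial in $1/\varepsilon$ |
| $\ln M_j/j^2\to0$ | at most polynomial in $1/\varepsilon$ |

The governor needs no prior data, external resets or state measurements. Contraction is stronger than the input-to-state stability (ISS) assumed in [1]. We show that ISS and a Lipschitz bound alone permit exponential growth with the order.

The main new step is the approximation result of Theorem 1. Its proof uses Taylor polynomials of growing degree on shrinking cells, a classical device for ultradifferentiable functions [20], and a linearization in the spirit of Bony [21]. The count of command histories behind the first row is of the kind used in [14]. Predictors that may abstain come from [16], and our regression estimate uses standard arguments from linear bandits [17,18].

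#### Notations and definitions

Vector norms are Euclidean, and matrices and multilinear maps carry the induced norms. The $j$-th derivative of $f$ in all its arguments is $D^jf$. We write $T[e]^j$ for $T[e,\dots,e]$ and $a_+=\max\{a,0\}$. Unless stated otherwise, the constants $C,c$ depend only on $\rho$ and $(M_j)$ and may change between lines. Asymptotic statements concern small $\varepsilon$ or $\eta$. A set $\mathcal O$ is positive invariant (PI) for a command $r$ if $f(\mathcal O,r)\subseteq\mathcal O$.

## 2 Command governor learning problem

The unmodeled closed loop and its constraint are
$$x^+=f(x,r),\qquad r\in\mathcal R=[-1,1],\qquad \mathcal X=\{x\in\mathbb R^n: g(x)\le1\}.\tag{1}$$
The governor knows a tolerance $\varepsilon$, a rate $\rho\in(0,1)$ and bounds $2\le M_1\le M_2\le\dots\le\infty$, with $L=M_1$ finite. It does not know $n$, $f$ or $g$.

**Assumption 1.** (Plant and measurements)

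(a) There is a compact convex set $\mathcal S$ with $f(\mathcal S\times\mathcal R)\subseteq\mathcal S$, on which $|g|\le L$. Whenever $M_j<\infty$, the maps $f,g$ are $C^j$, with $\|D^jf\|\le M_j$ on $\mathcal S\times\mathcal R$ and $\|D^jg\|\le M_j$ on $\mathcal S$.

(b) There are matrices $\Theta(x)$ with $\|\Theta(x)\|\le L$ and $\|\Theta(x)^{-1}\|\le1$ such that, on $\mathcal S\times\mathcal R$,
$$\|\Theta(f(x,r))\,D_xf(x,r)\,\Theta(x)^{-1}\|\le\rho .$$

(c) The initial state $x_0\in\mathcal S$ satisfies $f(x_0,0)=x_0$ and $g(x_0)\le1-\varepsilon$. At time $t$ the governor measures $g(x_t)$ with an error of at most $\varepsilon^2$.

In Assumption 1(a), analytic plants correspond to $M_j\le B^jj!$ for a constant $B$. Gevrey plants correspond to $M_j\le B^j(j!)^\alpha$, which allows smoothed saturations and dead zones. Assumption 1(b) is contraction in a state-dependent metric [19], and the metric need not be known. Assumption 1(c) supplies a safe starting point. We set $r_t=0$ for $t<0$.

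### 2.1 Command governors and false alarms

If the command $r$ is held from the state $x$, the future peak of the output is
$$V(x;r)=\sup_{k\ge1}g\big(f(\cdot,r)^k(x)\big).$$
Thus $\{x\in\mathcal X:V(x;r)\le1\}$ is the maximal constraint-admissible PI set for $r$. These are the sets that [1] approximates from within. Given a desired command $r_d$, the model-based CG with margin $\varepsilon$ solves
$$\min_{r\in\mathcal R}|r-r_d|\quad\text{s.t.}\quad V(x_t;r)\le1-\varepsilon.\tag{2}$$

We call $r$ *available* at time $t$ if it is feasible for (2) and
$$V(x_t;r')\le\max\{V(x_t;r_{t-1}),\,1-\varepsilon\}\quad\text{for all $r'$ between $r_{t-1}$ and $r$.}\tag{3}$$
Time $t$ is a *false alarm* if an available command is strictly closer to $r_d$ than the applied command $r_t$.

Condition (3) is automatic when $V(x;\cdot)$ is quasi-convex, as it is for linear plants with convex $g$. In that case, a step without a false alarm is at least as good as the solution of (2) at the same state.

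In general, (3) cannot be dropped. Let $M_2=\infty$ and $x^+=r$. Take two output maps that agree on $[-1,\frac12]$ and exceed $1$ at $\frac12$. Let the first return to $1-\varepsilon$ at $x=1$, while the second stays above $1$ on $[\frac12,1]$. A governor that is safe for both can never grant $r_d=1$.

A governor is a deterministic causal rule that selects $r_t$ from the measurements and the desired commands seen so far. It is *safe* if it keeps $x_t\in\mathcal X$ at all times whenever Assumption 1 holds. We study
$$F(\varepsilon)=\inf_{\text{safe governors}}\ \sup\ \#\{t\ge0:\ t\text{ is a false alarm}\}.$$
The supremum is over all plants and measurement errors allowed by Assumption 1, including all orders $n$, and over all sequences of desired commands in $\mathcal R$.

## 3 Data-driven command governor

We first construct basis functions that serve every plant in the class. We then fit them to data and use the resulting predictor in a governor.

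### 3.1 Command histories as coordinates

A history is a sequence $z=(z_0,z_1,\dots)\in\mathcal Z=\mathcal R^{\mathbb N}$, where $z_k$ is the command of age $k$. The history at time $t$ is $z^t=(r_{t-1},r_{t-2},\dots)$. The following lemma shows that histories can replace the state.

**Lemma 1.** *Under Assumption 1(a),(b), the limit*
$$\xi(z)=\lim_{k\to\infty}f(\cdot,z_0)\circ\dots\circ f(\cdot,z_k)(x)$$
*exists and does not depend on $x\in\mathcal S$. The map $Y=g\circ\xi$ satisfies*
$$|Y(z)-Y(z')|\le L^3\sum_{k\ge0}\rho^k|z_k-z_k'|.\tag{4}$$
*Under Assumption 1(c), also $x_t=\xi(z^t)$.*

**Proof.** By the chain rule, a composition of $k$ maps $f(\cdot,r)$ has Jacobian norm at most $L\rho^k$. Since $\mathcal S$ is convex, it is $L\rho^k$-Lipschitz. Compactness gives the limit and its independence of $x$. A change of $z_k$ passes through one application of $f$, then $k$ further steps, and then $g$. The gains are at most $L$, $L\rho^k$ and $L$, which proves (4). Finally, $x_0=\xi(0,0,\dots)$. ∎

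In these coordinates the dynamics are a known shift, and all uncertainty lies in $Y$.

An *$\eta$-dictionary* is a partition of $\mathcal Z$ into $N_c$ cells, together with a linear space of bounded functions on each cell. Each space contains the constants and has dimension at most $N_\phi$. For every plant satisfying Assumption 1(a),(b), the restriction of $Y$ to each cell must be uniformly within $\eta$ of an element of that cell's space. The following proposition gives a piecewise constant dictionary.

**Proposition 1.** *For any bounds $(M_j)$, there is an $\eta$-dictionary with $N_\phi=1$ and*
$$\ln N_c\le\frac{\ln^2(1/\eta)}{2\lambda}+O\big(\ln(1/\eta)\ln\ln(1/\eta)\big).$$

**Proof.** Let $H$ be the least integer with $2L^3\rho^H/(1-\rho)\le\eta/2$. For each $k<H$, divide the range of $z_k$ into $\lceil4HL^3\rho^k/\eta\rceil$ equal intervals. By (4), $Y$ varies by at most $\eta$ on each resulting cell. Moreover, $H=O(\ln(1/\eta))$ and
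$$\ln N_c\le\sum_{k<H}\big(\ln(1/\eta)-k\lambda\big)_++O(H\ln H).$$
Summing the progression gives the claim. ∎

### 3.2 Synthesis of the basis functions

Proposition 1 resolves the commands of all ages at once, and the costs multiply. For smooth plants we will keep a fixed coarse partition and describe the finer structure by basis functions. Each of these functions resolves only a few time windows finely.

Set $\kappa=\max\{\frac12,\rho^{1/3}\}$. Let $q>0$, and let $h>0$ be such that $2/h$ is an integer. Both are chosen later. Divide $\mathcal R$ into intervals of length $h2^{-l}$, all half-open except the last, and let $Q_l(r)$ be the left endpoint of the interval containing $r$. Define
$$(\pi_jz)_k=Q_{(j-k)_+}(z_k),\qquad \sigma z=(z_1,z_2,\dots).$$
The fibers of $\pi_j$ are the *level-$j$ cells*. These partitions are nested, and
$$\sigma\circ\pi_j=\pi_{j-1}\circ\sigma,\tag{5}$$
where level $-1$ always means level $0$.

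Each level-$0$ cell contains $2^{j(j+1)/2}\le2^{j^2}$ level-$j$ cells. Number them within each level-$0$ cell, and let $\chi_{j,i}$ be the indicator of the union of all those with number $i$. The *generators of age $k$* are:

- the coordinate $z_k$, with weight $\lceil q\rceil$;
- the functions $\chi_{j,i}\circ\sigma^k$ for $j\ge1$, with weight $\lceil qj^2\rceil$.

A monomial is a finite product of generators. Its weight is the sum of the weights of its factors plus their largest age, and the empty product has weight $0$. Let $\mathcal W_a$ be the span of the monomials of weight at most $a$. Then
$$\mathcal W_a\mathcal W_{a'}\subseteq\mathcal W_{a+a'},\qquad \mathcal W_a\circ\sigma\subseteq\mathcal W_{a+1}.\tag{6}$$

For a vector-valued function $u$ on $\mathcal Z$, define
$$\|u\|_{(j)}=\inf\sum_{a=0}^\infty\kappa^{-a}\sup_z\|u_a(z)\|.$$
The infimum is over pointwise decompositions $u=\sum_au_a$ in which every component of $u_a$ agrees, on each level-$j$ cell, with some element of $\mathcal W_a$. That element may depend on the cell. The following lemma counts the monomials and lists the rules for these norms.

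**Lemma 2.** *If $\tau\in(0,1)$ satisfies*
$$G:=\tau^q+\sum_{j\ge1}2^{j^2}\tau^{qj^2}<1-\tau,\tag{7}$$
*then at most $C\tau^{-a}$ monomials have weight at most $a$, where $C$ depends only on $q$ and $\tau$. For every $q$ and $h$, the following hold.*

*(a) $\sup\|u\|\le\|u\|_{(j)}$, and $\|\cdot\|_{(j)}$ is countably subadditive.*

*(b) Let $T$ be constant on level-$j$ cells, with values that are $l$-linear maps of norm at most $B$, where $l\ge0$. Then $\|T[u^1,\dots,u^l]\|_{(j)}\le B\prod_i\|u^i\|_{(j)}$.*

*(c) $\|u\circ\sigma\|_{(j)}\le\kappa^{-1}\|u\|_{(j-1)}$.*

*(d) $\|u\|_{(j)}\le\|u\|_{(0)}\le\kappa^{-\lceil qj^2\rceil}\|u\|_{(j)}$.*

*(e) $\|z_0-Q_j(z_0)\|_{(j)}\le\kappa^{-\lceil q\rceil}h2^{-j}$.*

**Proof.** The sum of $\tau^{\text{weight}}$ over the generators of one age is at most $G$. Hence the same sum over all monomials is at most $\sum_{k\ge0}\tau^k(1-G)^{-k-1}$, which is finite by (7). Each monomial of weight at most $a$ contributes at least $\tau^a$. This gives the count.

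The inequality in (a) is immediate. For subadditivity, add the decompositions weight by weight. The resulting series converge uniformly, and the restriction of $\mathcal W_a$ to a cell is finite-dimensional and therefore closed.

Rule (b) follows by expanding the product and using (6). Rule (c) follows from (5) and (6).

The first inequality in (d) holds because the partitions are nested. For the second, suppose that $u_a$ agrees with $v_i\in\mathcal W_a$ on the $i$-th level-$j$ cell of a given level-$0$ cell. On that level-$0$ cell it agrees with $\sum_i\chi_{j,i}v_i\in\mathcal W_{a+\lceil qj^2\rceil}$.

For (e), the function agrees with an element of $\mathcal W_{\lceil q\rceil}$ on each level-$j$ cell and is bounded by $h2^{-j}$. ∎

The growth of the derivative bounds enters through
$$\omega=\limsup_{j\to\infty}\frac{\ln M_j}{j^2}.$$
The exponent $j^2$ is the order of the number of binary digits that specify a level-$j$ cell within a level-$0$ cell. The following lemma shows that, for small $q\omega$, Taylor remainders decay fast enough to pay for those digits.

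**Lemma 3.** *Let $4q\omega<\ln(1/\kappa)$. Let $\Phi$ be a smooth map with $\|D^l\Phi\|\le M_l$ on a convex set for all $l\ge1$. Let $w$ map $\mathcal Z$ into that set, and write $w_j=w\circ\pi_j$ and $e_j=w-w_j$. Suppose that $\|e_j\|_{(j)}\le b\kappa^j$ for all $j\ge0$, where $b\le\frac13$. Then*
$$\|\Phi(w)-\Phi(w_j)-D\Phi(w_j)e_j\|_{(j)}\le Cb^2\kappa^j\quad\text{for all }j\ge0.\tag{8}$$
*The constant depends only on $\kappa$, $q$ and $(M_l)$. It does not depend on $h$ or on any dimension.*

**Proof.** Put $b_j=b\kappa^j$ and $d_j=1+\lfloor2qj\rfloor$, and define
$$P_j=\sum_{l=0}^{d_j}\frac1{l!}D^l\Phi(w_j)[e_j]^l .$$
We have $d_j+1\ge\max\{2,1+2qj\}$ and
$$\ln M_{d_{j+1}+1}\le(4q^2\omega+o(1))j^2.\tag{9}$$
Taylor's theorem and Lemma 2(a) give $\sup\|\Phi(w)-P_j\|\le M_{d_j+1}\kappa^{2qj^2}\to0$. Therefore
$$\Phi(w)-P_j=\sum_{i\ge j}(P_{i+1}-P_i).\tag{10}$$

First, we bound the increments. The function $v=w_{j+1}-w_j=e_j-e_{j+1}$ is constant on level-$(j+1)$ cells and has norm at most $2b_j$ everywhere. Substituting $e_j=v+e_{j+1}$ gives
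$$P_j=\sum_{l=0}^{d_j}\frac1{l!}T_l[e_{j+1}]^l,\qquad T_l=\sum_{i=0}^{d_j-l}\frac1{i!}D^{l+i}\Phi(w_j)[v]^i .$$
Here $T_l$ is a Taylor polynomial of $D^l\Phi$, so
$$\|D^l\Phi(w_{j+1})-T_l\|\le M_{d_j+1}\frac{(2b_j)^{d_j+1-l}}{(d_j+1-l)!}.$$
Lemma 2(b) and the binomial theorem now yield
$$\begin{aligned}
\|P_{j+1}-P_j\|_{(j+1)}&\le M_{d_{j+1}+1}\Big(\sum_{l\le d_j}\frac{(2b_j)^{d_j+1-l}\,b_j^l}{l!\,(d_j+1-l)!}+\sum_{l>d_j}\frac{b_j^l}{l!}\Big)\\
&\le M_{d_{j+1}+1}\sum_{l>d_j}\frac{(3b_j)^l}{l!}\ \le\ 9b^2M_{d_{j+1}+1}\,\kappa^{j+2qj^2}.
\end{aligned}$$
The last step uses $3b\le1$ and $\sum_{l\ge2}1/l!<1$.

By (9) and the hypothesis on $q$, the sequence $M_{d_{j+1}+1}\kappa^{2qj^2-\lceil q(j+1)^2\rceil}$ is bounded. Lemma 2(d) therefore gives $\|P_{j+1}-P_j\|_{(0)}\le Cb^2\kappa^j$. Summing (10), we obtain
$$\|\Phi(w)-P_j\|_{(j)}\le Cb^2\kappa^j.$$

Next, we bound the terms of $P_j$ with $2\le l\le d_j$. For these terms $j\ge(l-1)/(2q)$, so their total norm is at most
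$$\sum_{l=2}^{d_j}\frac{M_lb_j^l}{l!}\le b^2\kappa^j\sum_{l\ge2}\frac{M_l\,\kappa^{(l-1)^2/(2q)}}{l!}\le Cb^2\kappa^j .$$
The series converges because $2q\omega<\ln(1/\kappa)$. Adding the two bounds proves (8). ∎

Contraction controls the linear term in (8), and the remainder is quadratic. The following theorem uses this to propagate one estimate through arbitrarily many time steps.

**Theorem 1.** *If $\omega<\infty$, there is an $\eta$-dictionary with $N_cN_\phi\le C\eta^{-c}$. There is also a number $\omega_0>0$, depending only on $\rho$, such that for $\omega<\omega_0$ one can take*
$$N_c\le C\eta^{-c},\qquad N_\phi\le C\eta^{-1/2}.$$

**Proof.** For the first claim, choose $q>0$ with $4q\omega<\ln(1/\kappa)$, and then choose $\tau$ small enough for (7). For the second, take $\tau=\sqrt\kappa$, choose $q$ large enough for (7), and set $\omega_0=\ln(1/\kappa)/(4q)$. Lemmas 2 and 3 apply in both cases. Let $A\le1/15$ be a constant fixed below, and take $h\le A^2\kappa^{\lceil q\rceil}$.

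Define maps into $\mathcal S$ by
$$\xi_0=\xi\circ\pi_0,\qquad \xi_{i+1}(z)=f(\xi_i(\sigma z),z_0).$$
Thus $\xi_i$ is the state obtained by quantizing all commands of age at least $i$. By (4), $g\circ\xi_i\to Y$ uniformly. We prove by induction on $i$ that
$$\|\Theta(\xi_i\circ\pi_j)\,(\xi_i-\xi_i\circ\pi_j)\|_{(j)}\le A\kappa^j\quad\text{for all }j\ge0.\tag{11}$$
For $i=0$, the left side is zero because $\pi_0\circ\pi_j=\pi_0$.

Assume (11) for $i$. Put $w=(\xi_i\circ\sigma,z_0)$, and mark state and command components by the superscripts $x$ and $r$. By (5), $w_j^x=\xi_i\circ\pi_{j-1}\circ\sigma$. Lemma 2(c),(e) and $\kappa\ge\frac12$ give
$$\|\Theta(w_j^x)e_j^x\|_{(j)}\le A\kappa^{j-2},\qquad\|e_j^r\|_{(j)}\le A^2\kappa^j.$$
The matrix $\Theta(w_j^x)^{-1}$ is constant on level-$j$ cells and has norm at most $1$. Hence $\|e_j\|_{(j)}\le5A\kappa^j$.

Apply Lemma 3 with $\Phi=f$ and $b=5A$. Since $\xi_{i+1}=f(w)$ and $\xi_{i+1}\circ\pi_j=f(w_j)$, we obtain
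$$\xi_{i+1}-\xi_{i+1}\circ\pi_j=D_xf(w_j)e_j^x+E_j,\qquad\|E_j\|_{(j)}\le CA^2\kappa^j,$$
where $E_j$ includes $D_rf(w_j)e_j^r$. Multiply by $\Theta(f(w_j))$. By Assumption 1(b) and Lemma 2(b), the left side of (11) for $i+1$ is at most
$$\rho A\kappa^{j-2}+CA^2\kappa^j\le(\kappa+CA)\,A\kappa^j .$$
This constant $C$ does not depend on $A$, $h$, $i$ or the plant. Choosing $A\le(1-\kappa)/C$ closes the induction.

Now apply Lemma 3 with $\Phi=g$, $w=\xi_i$ and $b=A$. At $j=0$ it gives $\|g\circ\xi_i\|_{(0)}\le L+LA+CA^2\le C$. Discard the terms of weight above $a$ and take $i$ large. It follows that, on every level-$0$ cell, $Y$ is within $C\kappa^a$ of an element of $\mathcal W_a$.

It remains to make the partition finite. Choose the least integers $a$ and $H$ for which this error and $L^3\rho^H/(1-\rho)$ are each at most $\eta/2$. Partition $\mathcal Z$ according to $(Q_0(z_k))_{k<H}$, and use the functions
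$$z\mapsto v(z_0,\dots,z_{H-1},0,0,\dots),\qquad v\in\mathcal W_a.$$
The truncated histories of one cell lie in a single level-$0$ cell. By (4), this is an $\eta$-dictionary. It has $N_c=(2/h)^H\le C\eta^{-c}$ and $N_\phi\le C\tau^{-a}\le C\eta^{-\ln\tau/\ln\kappa}$. The last exponent equals $\frac12$ when $\tau=\sqrt\kappa$. ∎

### 3.3 Data-driven prediction

Fix an $\eta$-dictionary with $\varepsilon^2\le\eta\le1$. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. On each cell, let $\phi$ be the column vector of such a basis for the supremum norm.

Each cell stores some histories, with features $\phi_i$ and measured outputs $\tilde y_i$. Define
$$\Gamma=\eta^2I+\sum_i\phi_i\phi_i^\top,\qquad\hat Y(z)=\phi(z)^\top\Gamma^{-1}\sum_i\phi_i\tilde y_i .$$
A history is *known* if $\phi(z)^\top\Gamma^{-1}\phi(z)\le1$ in its cell. Histories are stored one at a time, and only when they are unknown. The following lemma needs no density or excitation condition.

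**Lemma 4.** *Each cell stores at most $N_s=2N_\phi\log_2(3N_\phi/\eta^2)$ histories. Every known history satisfies $|\hat Y(z)-Y(z)|\le4L\eta\sqrt{N_s}$.*

**Proof.** Storing an unknown history multiplies $\det\Gamma$ by $1+\phi^\top\Gamma^{-1}\phi>2$. After $p\ge1$ insertions, the arithmetic-geometric mean inequality for the eigenvalues of $\Gamma$ gives $2^p\le(1+p/\eta^2)^{N_\phi}$. With $v=p/N_\phi$, this implies $2^v\le2N_\phi v/\eta^2$. Since $v\le\frac32\,2^{v/2}$, we obtain $p\le N_s$.

Choose $\theta$ with $|Y-\theta^\top\phi|\le\eta$ on the cell. Then $|\theta^\top\phi|\le2L$, so $\|\theta\|\le2L\sqrt{N_\phi}$. Write $\tilde y_i=\theta^\top\phi_i+\nu_i$, where $|\nu_i|\le2\eta$. We have
$$\hat Y-\theta^\top\phi=\sum_i(\phi^\top\Gamma^{-1}\phi_i)\nu_i-\eta^2\phi^\top\Gamma^{-1}\theta .$$
At a known history, $\sum_i(\phi^\top\Gamma^{-1}\phi_i)^2\le\phi^\top\Gamma^{-1}\phi\le1$. The Cauchy–Schwarz inequality bounds the two terms by $2\eta\sqrt{N_s}$ and $\eta\|\theta\|$. The total error is at most $\eta(3+2L)\sqrt{N_s}\le4L\eta\sqrt{N_s}$. ∎

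### 3.4 Safe learning of admissible commands

Set $\mu=\varepsilon/8$ and $\Delta=\mu(1-\rho)^2/L^3$. Let $m$ be the least positive integer with $2L^3\rho^m/(1-\rho)\le\mu/2$. By (4), histories that share their first $m$ entries have outputs within $\mu/2$, and
$$|r-r'|\le\Delta\ \Longrightarrow\ |V(x_t;r)-V(x_t;r')|\le\mu.\tag{12}$$

Holding $r$ for $1,\dots,m$ steps from time $t$ produces $m$ histories. We call $r$ *known* if all of them are known, and we let $\hat V(r)$ be the largest of their predictions $\hat Y$. Suppose that
$$64L\eta\sqrt{N_s}\le\varepsilon.\tag{13}$$
Then prediction and truncation each contribute an error of at most $\mu/2$, so every known command satisfies
$$|\hat V(r)-V(x_t;r)|\le\mu.\tag{14}$$

**Algorithm 1.** One decision of the learning CG

1. If $r_d=r_{t-1}$, apply it and end the decision.
2. List candidates $\bar r^0=r_{t-1},\bar r^1,\dots$ that run monotonically through $r_d$ to the end of $\mathcal R$. Include $r_d$, and leave gaps of at most $\Delta$. Accept $\bar r^0$.
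3. For $i=1,2,\dots$:
   - If $\bar r^i$ is unknown, run the probe below and end the decision.
   - If $\hat V(\bar r^i)>1-4\mu$, leave the loop.
   - If $\hat V(\bar r^i)\le1-6\mu$, accept $\bar r^i$. If this accepted candidate is $r_d$, leave the loop.
4. Apply an accepted candidate nearest to $r_d$.

*Probe.* Hold $\bar r^i$ for $m$ steps, and store one of the unknown histories with its measured output. Move the command to $0$ in at most $\lceil1/\Delta\rceil$ monotone increments of size at most $\Delta$. Then hold $0$ for $m$ steps.

The following proposition shows that the probes are safe and account for all false alarms.

**Proposition 2.** *Let Assumption 1 and (13) hold. Then Algorithm 1 keeps $x_t\in\mathcal X$ for all $t$. It raises at most $N_cN_s(2m+\lceil1/\Delta\rceil)$ false alarms.*

**Proof.** Let $\bar y(r)=Y(r,r,\dots)$ be the steady-state output, so that $\bar y(r)\le V(x_t;r)$. First, we show that at every decision time
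$$V(x_t;r_{t-1})\le1-5\mu,\qquad\bar y\le1-2\mu\ \text{ between $0$ and $r_{t-1}$}.\tag{15}$$
This holds initially by Assumption 1(c).

When the loop examines $\bar r^i$, every earlier candidate has $V\le1-3\mu$ by (14) and (15). By (12), $V\le1-2\mu$ on the segment from $r_{t-1}$ to $\bar r^i$. Together with (15), this gives $\bar y\le1-2\mu$ between $0$ and $\bar r^i$.

If there is no probe, the applied command has $V(x_t;r_t)\le1-5\mu$. The next state is therefore safe. Since $V(x_{t+1};r_t)\le V(x_t;r_t)$, (15) is preserved.

If there is a probe, its first hold is safe because $V(x_t;\bar r^i)\le1-2\mu$. During the rest of the probe, $z_0$ lies between $0$ and $\bar r^i$, and $|z_k-z_0|\le k\Delta$ for $k<m$. By (4),
$$Y(z)\le\bar y(z_0)+\frac{L^3\Delta\rho}{(1-\rho)^2}+\frac\mu2\le1-\frac\mu2 .$$
At the end of the probe the last $m$ commands are zero, so $V(x;0)\le\bar y(0)+\mu/2\le1-5\mu$. This restores (15) and proves safety.

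Next, consider a decision without a probe. Suppose that an available $r$ is closer to $r_d$ than $r_t$. Then $r_t\ne r_d$, and $r$ is also closer to $r_d$ than $r_{t-1}$. Thus $r$ lies between two consecutive candidates $\bar r^{i-1}$ and $\bar r^i$. Because $r_d$ is itself a candidate, one of these two, say $\bar r$, is at least as close to $r_d$ as $r$.

By (3) and (15), the candidates $\bar r^1,\dots,\bar r^{i-1}$ have $V\le1-5\mu$ and hence $\hat V\le1-4\mu$. The loop does not stop at them. By (12), $V(x_t;\bar r)\le1-7\mu$. Therefore $\bar r$ is accepted, either as $\bar r^0$ or by (14). This contradicts the choice of $r_t$.

Finally, each probe stores one history and lasts at most $2m+\lceil1/\Delta\rceil$ steps. Lemma 4 limits the number of probes to $N_cN_s$. ∎

The following theorem combines the governor with the two dictionaries.

**Theorem 2.** *Under Assumption 1, Algorithm 1 attains the following bounds, uniformly in the order of the plant.*

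*(i) For any derivative bounds, $\ln F(\varepsilon)\le\ell^2/(2\lambda)+O(\ell\ln\ell)$.*

*(ii) If $\omega<\omega_0$, and in particular if $\ln M_j=o(j^2)$, then $F(\varepsilon)\le C\varepsilon^{-c}$.*

**Proof.** When (13) holds, Proposition 2 gives $F\le CN_cN_s/\varepsilon$.

For (i), use Proposition 1 with $\eta=\varepsilon/\ell$. Then $N_s=O(\ell)$ and $\eta\sqrt{N_s}=O(\varepsilon/\sqrt\ell)$.

For (ii), use Theorem 1 with $\eta=\varepsilon^2$. Then $N_\phi=O(1/\varepsilon)$, $N_s=O(\ell/\varepsilon)$ and $\eta\sqrt{N_s}=O(\varepsilon^{3/2}\sqrt\ell)$.

In both cases (13) holds for small $\varepsilon$, and the bounds on $N_c$ give the claims. ∎

### 3.5 Computational tractability

**Offline computations:** The dictionary depends only on $\rho$, $(M_j)$ and $\varepsilon$, so it can be prepared once for the whole class. We do not bound the cost of normalizing its bases.

**Online computations:** A decision tests $O(1/\varepsilon)$ candidates over $m=O(\ell)$ histories each. In case (ii), each test needs a cell lookup and $O(\varepsilon^{-2})$ arithmetic operations. The arithmetic cost per decision is therefore $O(\varepsilon^{-3}\ell)$, whatever the order. Only cells that contain data need to be stored. The constants and the exponent $c$ have not been optimized and can be very large for slow plants.

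## 4 Examples

### 4.1 Illustrative examples

The sampled oscillator in [1] is linear and Schur stable, and its position constraint can be written with $g(x)=([1,0]x)^2$. A quadratic Lyapunov function supplies a constant metric $\Theta$ and an invariant ellipsoid $\mathcal S$. Theorem 2(ii) applies, and (3) is automatic because $V(x;\cdot)$ is convex.

For a nonlinear family of unbounded order, consider
$$x^+=W\operatorname{sat}(x)+Br,\qquad g(x)=p^\top x,$$
where $\|W\|\le\rho$ and $\|B\|,\|p\|\le1$. Let $\operatorname{sat}$ apply a fixed Gevrey saturation to each entry. We take it to vanish at zero, have slope at most one in absolute value, and be constant on either side of a bounded interval.

The ball of radius $1/(1-\rho)$ is invariant. An entrywise product of unit vectors has norm at most one, so the derivative bounds do not depend on $n$. A single governor therefore learns all these networks with polynomially many false alarms, although the saturation is not analytic.

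### 4.2 Delay line with a hidden hazard

This example gives the lower bounds. Let $0<\varrho\le1$, $0<\delta\le\frac12$, $\varepsilon\le\frac15$ and $n\ge2$. The state is $(v,y)\in[-1,1]^n\times[0,2]$, the constraint is $y\le1$, and
$$v^+=(r,\varrho v_1,\dots,\varrho v_{n-1}),\qquad y^+=1-2\varepsilon+b(v^+).\tag{16}$$
The initial state is $(0,1-2\varepsilon)$.

Let $\mathcal P$ be the set of points $(1,\varrho z_1,\dots,\varrho^{n-1}z_{n-1})$ with $z_k\in[-1,0]$ and $\varrho^kz_k\in2\delta\mathbb Z$. Then
$$|\mathcal P|=\prod_{k=1}^{n-1}\big(1+\lfloor\varrho^k/(2\delta)\rfloor\big).\tag{17}$$
The open balls of radius $\delta$ around these points are disjoint, and they contain no point with $v_1\le0$.

Let $\psi(v)=\exp\big(1-1/(1-\|v\|^2)\big)$ for $\|v\|<1$, and let $\psi=0$ elsewhere. The hazard at $p\in\mathcal P$ is $b_p(v)=3\varepsilon\,\psi((v-p)/\delta)$. It satisfies
$$\|D^jb_p\|\le3\varepsilon\,(C_0/\delta)^j(j!)^2\tag{18}$$
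with an absolute constant $C_0$. In the plane, this is the usual Gevrey estimate for $\psi$. It extends to every dimension because a symmetric multilinear form on a Euclidean space attains its norm on the diagonal [22], and every line lies in a plane through the origin.

The following proposition shows that a safe governor must rule out the hazards separately.

**Proposition 3.** *Suppose that a governor keeps $y\le1$ in (16) for $b=0$ and for every $b=b_p$. Then some sequence of desired commands causes at least $|\mathcal P|/n$ false alarms when $b=0$. This holds even if $(v,y)$ is measured exactly.*

**Proof.** Run the plant with $b=0$ in rounds of $n$ steps. At the start of a round, choose a point $p$ whose ball has not been visited, and request its commands $z_{n-1},\dots,z_1,1$.

Suppose that all $n$ requests are granted. After each of the first $n-1$ steps, $v_1\le0$, so the ball remains unvisited. The plant with $b=b_p$ would therefore produce the same measurements and commands up to the last decision. It would then reach $v=p$ and $y=1+\varepsilon$, which contradicts safety.

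Thus some request is modified in every round. This is a false alarm, because $V\equiv1-2\varepsilon$ makes every command available. A round visits at most $n$ balls, so at least $|\mathcal P|/n$ rounds can be played. ∎

Taking $\varrho=1$ and $\delta=\frac12$ gives $2^{n-1}/n$ false alarms. These plants are ISS, settle in $n$ steps under constant commands, and have Gevrey bounds independent of $n$. Hence ISS cannot replace contraction in Theorem 2. The following theorem treats contracting plants.

**Theorem 3.** *For every $\rho\in(0,1)$, the following hold, even if the governor measures the state exactly.*

*(i) If $M_{s+1}=\infty$ for an integer $s\ge1$, then $\ln F(\varepsilon)\ge(1-o(1))\,\ell^2/(2s^2\lambda)$.*

*(ii) If $\ln M_j/j^2\to\infty$, then $\ln F(\varepsilon)/\ell\to\infty$. The least size $N_cN_\phi$ of an $\varepsilon$-dictionary is also superpolynomial in $1/\varepsilon$.*

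**Proof.** Fix $\varrho<\rho$. Put $\lambda'=\ln(1/\varrho)$, $d=\ln(1/(2\delta))$ and $n=1+\lfloor d/\lambda'\rfloor$. By (17),
$$\ln|\mathcal P|\ge\sum_{k\ge1}(d-k\lambda')_+\ge\frac{d^2}{2\lambda'}-d .$$
Hence, as $\delta\to0$,
$$\ln(|\mathcal P|/n)\ge(1-o(1))\frac{\ln^2(1/\delta)}{2\lambda'}.\tag{19}$$

The linear map $(v,r)\mapsto v^+$ has norm $1$, and its state part has norm $\varrho$. The plants (16) therefore satisfy Assumption 1 with $\Theta=I$ provided that
$$\|Db\|\le\min\Big\{1,\sqrt{\rho^2/\varrho^2-1}\Big\},\qquad\|D^jb\|\le M_j\quad(j\ge2).\tag{20}$$

For (i), take $\delta=K\varepsilon^{1/s}$. For a sufficiently large $K$ independent of $\varepsilon$, (18) implies (20). Proposition 3 and (19) give $\liminf\ln F/\ell^2\ge1/(2s^2\lambda')$. Now let $\varrho\uparrow\rho$.

For (ii), fix any $a>0$ and take $\delta=e^{-\sqrt{a\ell}}$. Since $j\sqrt{a\ell}\le(\ell+aj^2)/2$, (18) gives
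$$\|D^jb_p\|\le3\sqrt\varepsilon\;C_0^j\,(j!)^2e^{aj^2/2}.$$
By hypothesis, $C_0^j(j!)^2e^{aj^2/2}/M_j$ is bounded in $j$. Thus (20) holds for small $\varepsilon$, and $\liminf\ln F/\ell\ge a/(2\lambda')$. The number $a$ is arbitrary.

For the dictionary, choose a history $z^p$ that reaches each $p\in\mathcal P$. Its piecewise functions form a space of dimension at most $N_cN_\phi$. If $N_cN_\phi<|\mathcal P|$, some nonzero vector $(\alpha_p)$ annihilates their values at these histories. In particular, it annihilates the constants.

The hazards occupy disjoint open balls, so $b=\sum_p\operatorname{sign}(\alpha_p)b_p$ also satisfies (20). For this plant, $\sum_p\alpha_pY(z^p)=3\varepsilon\sum_p|\alpha_p|$, so every approximation has error at least $3\varepsilon$. An $\varepsilon$-dictionary therefore needs $N_cN_\phi\ge|\mathcal P|$, and (19) completes the proof. ∎

For $s=1$, Theorems 2(i) and 3(i) agree in the leading constant. For $M_j=2e^{j^\alpha}$, the number of false alarms is polynomial when $\alpha<2$ and superpolynomial when $\alpha>2$. For the same family, a dictionary of polynomial size exists exactly when $\alpha\le2$.

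## 5 Conclusion

A contracting nonlinear plant can be governed safely from output measurements with a total number of false alarms that does not depend on its order. This number is quasi-polynomial under a fixed number of derivative bounds. It is polynomial when the bounds grow as $e^{o(j^2)}$, and the exponent $2$ cannot be increased.

The comparison is step by step with the constant-command governor (2), subject to (3). It does not concern the maximal controlled invariant set. Two cases remain open: the number of false alarms when $\omega_0\le\omega<\infty$, and the leading constant for $s\ge2$ derivatives.
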